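# The exact price of extreme-point sample acquisition for rank-one PCA with non-Gaussian coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hong and Balzano showed that, under linear resource constraints, optimally weighted PCA is best served by a sample acquisition design at an extreme point of the constraint region. With a single budget, one source suffices. Their data model allows non-Gaussian coefficients, which weighted PCA does not exploit. We ask how much an extreme point can lose when the best possible estimator is used instead. We consider one real, uniformly random component in Gaussian noise, with known parameters and unrestricted computation, in the proportional high-dimensional limit. For every target recovery $\rho\in(0,1)$, we find the exact factor by which resources must be multiplied for an extreme point to reach $\rho$ whenever some feasible design does, in the worst case over coefficient laws, sources, and constraints. The factor tends to $(1+\sqrt2)/2$ as $\rho\to0$. As $\rho\to1$, it is asymptotic to $\Lambda/\log\Lambda$, where $\Lambda=\log\frac1{1-\rho}$. In the latter limit, combining a fixed number $m$ of extreme points lowers the factor to order $(\Lambda/\log\Lambda)^{1/m}$, and order $\log\Lambda$ extreme points are necessary and sufficient to keep it bounded.**

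***Index Terms*—fundamental limits, heterogeneous quality, principal component analysis, sample acquisition design**

## I. Introduction

Data for principal component analysis (PCA) can often be bought from several sources, some clean and expensive and others noisy and cheap. If $n_\ell$ samples of dimension $d$ are taken from source $\ell$, then budgets and limited supplies confine the design $\boldsymbol c=(n_1/d,\dots,n_L/d)$ to a nonempty bounded polyhedron

$$\mathcal P=\{\boldsymbol c\in\mathbb R_+^L:\boldsymbol A\boldsymbol c\preccurlyeq\boldsymbol b\}.\tag{1}$$

Hong and Balzano [1] proved that the asymptotic performance of optimally weighted PCA [2] is maximized at an extreme point of $\mathcal P$. In particular, a single budget never needs to be split between sources.

The model of [1] allows the component's coefficients to have any law with mean zero and unit variance. If the law is Gaussian, weighted PCA is asymptotically an optimal estimator, as Behne and Reeves [3] showed for one component. Otherwise better estimators can exist, and they may prefer other designs.

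This leads to our question: *how much can be gained by leaving the extreme points, if every design is analyzed optimally?* We measure the gain by the extra resources that an extreme point needs in order to catch up. For one real component in Gaussian noise, with known parameters and unrestricted computation, we find its worst-case value exactly at every accuracy. It is always finite and greater than one, and it diverges as the error vanishes. The divergence persists if any fixed number of extreme points may be combined. Thus, even with one budget, no fixed number of sources is always within a constant factor of optimal.

The closest earlier works are [1] and [3]. We rely on the relative entropy formula of [3], which extends results for homogeneous noise [4], [5] and concerns a given allocation of samples. Our examples use the all-or-nothing behavior of sparse priors; see [6]. The idea of letting one part of the data unlock another is familiar from irregular codes [7] and seeded compressed sensing [8]. The value of combining sources has also been studied for multimodal spiked matrices [9], sparse recovery [10], budgeted sampling from biased sources [11], and regression [12]. We know of no earlier determination of the loss from extreme-point designs under optimal estimation.

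Section II gives the model and its optimal recovery. Section III states the main results, and Sections IV and V give an example and case studies. Sections VI–VIII contain the proofs.

## II. Data model and optimal recovery

We use the real, rank-one, Gaussian-noise case of the model in [1]:

$$\boldsymbol Y_\ell=\sqrt\lambda\,\boldsymbol u\boldsymbol z_\ell^\top+\boldsymbol E_\ell\in\mathbb R^{d\times n_\ell},\qquad \ell=1,\dots,L.\tag{2}$$

The following quantities are independent:

- $\boldsymbol u$ is uniform on the unit sphere;
- each $\boldsymbol z_\ell$ has IID entries from a law $\mu$ with mean zero, unit variance, and finite fourth moment;
- each $\boldsymbol E_\ell$ has IID $\mathcal N(0,v_\ell)$ entries.

The law $\mu$, the variances, and the ratios $\theta_\ell:=\lambda/v_\ell>0$ are known and fixed as $d\to\infty$. Designs are chosen before any data are seen. The optimal recovery is

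$$r_d(\boldsymbol c):=\sup_{\hat{\boldsymbol u}}\mathbb E(\hat{\boldsymbol u}^\top\boldsymbol u)^2,\qquad n_\ell=\lfloor c_\ell d\rfloor,$$

where $\hat{\boldsymbol u}$ ranges over all estimators of unit norm. By randomly rotating the data, one sees that this is also the best guarantee over all deterministic unit vectors $\boldsymbol u$.

Let $z\sim\mu$ and $g\sim\mathcal N(0,1)$ be independent, and let $I(s)$ be the mutual information between $z$ and $\sqrt s z+g$. Put $\psi(s):=s-2I(s)$. By the I-MMSE relation [13], $\psi'$ is one minus the minimum mean squared error for $z$. So $\psi$ is convex and continuously differentiable, $\psi(0)=\psi'(0)=0$, and $0<\psi'(s)\le1$ for $s>0$. Define

$$\Psi_{\boldsymbol c}(x):=\sum_{\ell=1}^Lc_\ell\,\psi(\theta_\ell x),\qquad H(x):=-x-\log(1-x),$$

$$r(\boldsymbol c):=\text{the largest maximizer of }\Psi_{\boldsymbol c}-H\text{ on }[0,1).\tag{3}$$

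**Proposition 1** (Optimal recovery). *If the maximizer in (3) is unique, then $r_d(\boldsymbol c)\to r(\boldsymbol c)$. For every $\boldsymbol c$,*

$$r(\boldsymbol c)=\lim_{t\downarrow1}\liminf_{d\to\infty}r_d(t\boldsymbol c)=\lim_{t\downarrow1}\limsup_{d\to\infty}r_d(t\boldsymbol c).$$

This is a consequence of [3]; Section VIII supplies the passage to our prior and loss. We say that $\boldsymbol c$ *reaches* $\rho$ if $r(\boldsymbol c)\ge\rho$. Throughout, we write

$$h(x):=H'(x)=\frac x{1-x},\qquad T_a(x):=H(a)+h(a)(x-a),$$

so that $T_a$ is the tangent to $H$ at $a$.

## III. Main results: the price of extreme points

An *instance* consists of a law $\mu$, finitely many sources, and a polyhedron (1). For $\rho\in(0,1)$ and $m\ge1$, let $K_m(\rho)$ be the infimum of the numbers $K$ with the following property:

> In every instance where some design in $\mathcal P$ reaches $\rho$, there is a convex combination $\boldsymbol c'$ of at most $m$ extreme points of $\mathcal P$ such that $K\boldsymbol c'$ reaches $\rho$.

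Multiplying the design by $K$ amounts to multiplying all resources $\boldsymbol b$ by $K$. For weighted PCA, the analogue of $K_1$ equals one by [1].

Our examples use the three-point laws $\mu_\varepsilon$, under which $z=\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each and $z=0$ otherwise. Let

$$\Lambda:=\log\frac1{1-\rho},\qquad Z:=\frac\Lambda{\log\Lambda}.$$

**Theorem 2** (One extreme point). *In the model of Section II, for every $\rho\in(0,1)$, $K_1(\rho)$ equals*

$$K^\star(\rho):=\min_\xi\frac{H(\xi)}{T_\rho(\xi)-H(\eta(\xi))},\qquad\eta(\xi):=\xi-\frac{H(\xi)}{h(\rho)},\tag{4}$$

*where the minimum is over $\xi\in[\rho,1)$ with $\eta(\xi)\ge0$. More precisely:*

*(a) In every instance where a feasible design reaches $\rho$, some extreme point $\boldsymbol e$ satisfies $r(K^\star(\rho)\boldsymbol e)\ge\rho$.*

*(b) For every $K<K^\star(\rho)$, there is an instance with two sources, one budget, and a law $\mu_\varepsilon$ in which a feasible design reaches $\rho$, but neither source alone reaches $\rho$ with $K$ times the budget.*

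*(c) $K^\star(\rho)>1$ for all $\rho$. Moreover, $K^\star(\rho)\to(1+\sqrt2)/2$ as $\rho\to0$, and $K^\star(\rho)/Z\to1$ as $\rho\to1$.*

Numerically, $K^\star$ is about $1.3$, $1.6$, and $2.1$ at $\rho=0.5$, $0.9$, and $0.99$. One might hope to remove the divergence by allowing two or three sources. The next theorem rules this out.

**Theorem 3** (Several extreme points). *In the model of Section II, suppose that $\Lambda\ge e$. For all integers $L>m\ge1$,*

$$\frac{L-m}{128L}\,Z^{1/(L-1)}\le K_m(\rho)\le16\,Z^{1/m}.\tag{5}$$

*The lower bound needs only instances with at most $L$ sources, one budget, and a law $\mu_\varepsilon$.*

Taking $L=m+1$ shows that $K_m(\rho)$ has order $Z^{1/m}$ for fixed $m$. Taking $L=2m$ shows that, as $\rho\to1$, the factor stays bounded if and only if

$$m=\Omega\Big(\log\log\frac1{1-\rho}\Big).$$

*Remark 1 (Scope).* The lower bounds apply to every extreme point, including the one selected by the algorithm of [1]. The extreme point in Theorem 2(a) may depend on $\mu$ and need not be that one. The worst case is approached as $\varepsilon\to0$, after $d\to\infty$. We do not claim that moderately sparse laws come close to it.

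## IV. Illustrative example

If the coefficient of a noisy sample is usually zero, the sample is of little use until $\boldsymbol u$ is known well enough to tell whether that coefficient is nonzero. Accordingly, as $\varepsilon\to0$, a unit of spending on a suitably chosen source adds a hinge function $\beta(x-\tau)_+$ to $\Psi_{\boldsymbol c}$. Lemma 6 makes this precise and transfers such limiting examples to actual instances.

**Example 1.** Consider a budget of $2$ and two sources whose contributions per unit of spending are

$$f_1(x)=3x,\qquad f_2(x)=\tfrac{20}3(x-0.85)_+.$$

The function $\beta x-H(x)$ has maximum $\beta-\log(1+\beta)$, attained at $x=\beta/(1+\beta)$. This gives the following values.

- Spending everything on source 1 gives recovery $6/7\approx0.857$. Reaching $0.9$ takes a budget of $3$.
- Spending $\omega\le3$ on source 2 gives recovery zero, since $\omega<\log(1+20\omega/3)$ for $0<\omega\le3$.
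- An even split gives two local maxima, of value $3-\log4$ at $x=3/4$ and $4-\log(32/3)$ at $x=29/32$. The second is larger because $e>8/3$. The recovery is therefore $29/32\approx0.906$.

Thus an extreme point needs 50% more budget to reach $0.9$. By Theorem 2, no instance needs more than about 60% extra at this accuracy.

## V. Case studies and insights

### A. When extreme points remain optimal

Suppose that $\psi'(s)/s$ is nonincreasing. For $\boldsymbol c\ne\boldsymbol0$, the ratio

$$\frac{\Psi_{\boldsymbol c}'(x)}{h(x)}=(1-x)\sum_\ell c_\ell\theta_\ell\frac{\psi'(\theta_\ell x)}x$$

is then strictly decreasing. Hence $\boldsymbol c$ reaches $\rho$ if and only if $\Psi_{\boldsymbol c}'(\rho)\ge h(\rho)$. This condition is linear in $\boldsymbol c$, so an extreme point is optimal.

Gaussian coefficients have $\psi'(s)=s/(1+s)$. In that case $\Psi_{\boldsymbol c}'(x)=h(x)$ gives the equation for weighted PCA in [1], [2], and we recover the conclusion of [1].

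### B. When computation is limited

Theorems 2 and 3 allow arbitrary estimators. For efficient estimators, mixing may matter far more.

**Proposition 4** (Efficient estimation from two sources). *For every $M\ge1$ and $\delta\in(0,1)$, there is an instance with two sources, one budget, and a law $\mu_\varepsilon$ such that:*

*(a) with half the budget spent on each source, a polynomial-time estimator has asymptotic recovery at least $1-\delta$;*

*(b) with $M$ times the budget spent on source 1, the optimal recovery $r$ is at most $\delta$;*

*(c) with $M$ times the budget spent on source 2, the design satisfies $c_2\theta_2^2<1$, so the asymptotic recovery of PCA is zero.*

For a uniform component and a fixed centered coefficient law, it is conjectured that no polynomial-time estimator has nonzero asymptotic recovery when $c\theta^2<1$; see [4]. Under that conjecture, the analogue of $K_1(\rho)$ for polynomial-time estimators is infinite for every $\rho$. None of our other results uses the conjecture.

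## VI. Proof of Theorem 2

For a continuous, convex, nondecreasing function $\Psi$ on $[0,1]$, let $\mathcal M(\Psi)$ be the set of maximizers of $\Psi-H$ on $[0,1)$. This set is nonempty and compact. We use three facts.

**(F1)** If $x\in\mathcal M(\Psi)$, then $\Psi'(x)=h(x)$. Indeed, for $x>0$, optimality gives $\Psi'(x-)\ge h(x)\ge\Psi'(x+)$, and convexity forces equality. For $x=0$, we have $0\le\Psi'(0+)\le h(0)=0$.

**(F2)** If $\Psi_k\to\Psi$ uniformly, then $\mathcal M(\Psi_k)$ eventually lies in any given neighborhood of $\mathcal M(\Psi)$. This follows by compactness, since $H(x)\to\infty$ as $x\to1$.

**(F3)** If $t>1$, $x\in\mathcal M(\Psi)$, and $x'\in\mathcal M(t\Psi)$, then $x'\ge x$, strictly if $x>0$. Indeed, $x'<x$ would give $\Psi(x)-\Psi(x')\ge H(x)-H(x')>0$, so $x$ would beat $x'$ for $t\Psi$. Equality at $x>0$ contradicts (F1).

Direct calculation also gives

$$H(x)-T_a(x)=p-1-\log p,\qquad p=\frac{1-x}{1-a}.\tag{6}$$

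Since $\partial_aT_a(x)=H''(a)(x-a)$, the map $a\mapsto T_a(x)$ increases up to $a=x$ and then decreases.

Fix $\rho$, and put $\sigma:=h(\rho)$ and $\eta_0:=\eta(\rho)\in(0,\rho)$. Then $T_\rho(x)=\sigma(x-\eta_0)$. The function $\eta(\cdot)$ is strictly decreasing on $[\rho,1)$, so the domain in (4) is an interval $[\rho,\bar\xi]$ with $\eta(\bar\xi)=0$. On this interval,

$$0<T_\rho(\xi)-H(\eta(\xi))<H(\xi),$$

which shows that $K^\star>1$.

**Stage 1.** We first bound a linear functional on all designs that miss the target.

**Lemma 5.** *Let $0\le\eta\le\rho\le y\le\xi<1$ satisfy*

$$T_\rho(\eta)\ge\min\{0,\ 2T_y(\xi)-T_\rho(\xi)-H(\xi)\}.\tag{7}$$

*If $\Psi$ is convex, nondecreasing, and differentiable, and $\mathcal M(\Psi)$ meets $[0,\rho]$, then*

$$\mathcal L\Psi:=\Psi(y)+(\xi-y)\Psi'(y)-\Psi(\eta)\le H(\xi).$$

*Proof.* Add a constant to $\Psi$ so that $\Psi\le H$, with equality at some $a\le\rho$. By (F1) and convexity, $\Psi\ge T_a$. The tangent to $\Psi$ at $y$ lies below $H$, and hence below the line $T_b$ of the same slope. Therefore

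$$\mathcal L\Psi\le T_b(\xi)-T_a(\eta),\qquad T_a(y)\le T_b(y).\tag{8}$$

If $b<y$, replacing $b$ by $y$ preserves both inequalities. It thus suffices to bound $T_b(\xi)-T_a(\eta)$ over all $a\in[0,\rho]$ and $b\in[y,1)$ with $T_a(y)\le T_b(y)$.

For fixed $b$, the allowed values of $a$ form an interval starting at zero. The minimum of $T_a(\eta)$ over it occurs at an endpoint. So we may assume that $a=0$, or $a=\rho$, or $T_a(y)=T_b(y)$.

Put

$$p:=\frac{1-y}{1-a}\le1,\qquad q:=\frac{1-y}{1-b}\ge1,$$

and let $Q(p)$ be the solution $Q\ge1$ of $Q-\log Q=p-\log p$. By (6), the constraint in (8) reads $q\le Q(p)$. The inequalities $\log\frac{1+t}{1-t}\ge2t$ for $0\le t<1$ and $\sinh t\ge t$ for $t\ge0$ give

$$2-p\le Q(p)\le1/p.$$

Implicit differentiation then shows that $Q$ is convex:

$$Q''(p)=\frac{Q\,[(Q-1)^2-(1-p)^2]}{p^2(Q-1)^3}\ge0\qquad(0<p<1).$$

In the case $T_a(y)=T_b(y)$, we have $q=Q(p)$ and

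$$T_b(\xi)-T_a(\eta)=\frac{(\xi-y)Q(p)+(y-\eta)p}{1-y}-(\xi-\eta).$$

This is convex in $p$, so it is largest at $a=0$ or $a=\rho$. Only these two cases remain.

If $a=0$, then $T_a=0$, and $T_b(\xi)\le H(\xi)$ proves the claim. If $a=\rho$, put $\kappa:=(1-\xi)/(1-y)\le1$. Using (6) and $q\le1/p$,

$$\begin{aligned}T_b(\xi)-T_y(\xi)&=\log q-\kappa(q-1)\le(1-\kappa)\log q\\&\le(1-\kappa)\log(1/p)\le\log(1/p)-\kappa(1-p)\\&=T_y(\xi)-T_\rho(\xi).\end{aligned}$$

Hence $T_b(\xi)\le\min\{H(\xi),\,2T_y(\xi)-T_\rho(\xi)\}$, and (7) finishes the proof. □

**Stage 2.** We prove (a). Let $\xi$ attain the minimum in (4). Write $\eta:=\eta(\xi)$ and $N:=T_\rho(\xi)-H(\eta)$, so that $K^\star=H(\xi)/N$. By the definition of $\eta$,

$$T_\rho(\eta)=T_\rho(\xi)-H(\xi)\le0.\tag{9}$$

Also $1-\eta_0=\log(1+\sigma)/\sigma$. Since $\log(1+\sigma)\ge2\sigma/(2+\sigma)$, this gives

$$h(\eta_0)\le\sigma/2.\tag{10}$$

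Suppose that $y:=r(\boldsymbol c)\ge\rho$ for some $\boldsymbol c\in\mathcal P$, but $r(K^\star\boldsymbol e)<\rho$ for every extreme point $\boldsymbol e$. There are finitely many extreme points, so by (F2) the latter still holds with some $K>K^\star$ in place of $K^\star$.

Take any triple $(\eta',y,\xi')$ allowed in Lemma 5. The lemma gives $K\mathcal L\Psi_{\boldsymbol e}\le H(\xi')$ for every $\boldsymbol e$. By linearity, $K\mathcal L\Psi_{\boldsymbol c}\le H(\xi')$. On the other hand, (F1) and the optimality of $y$ give $\mathcal L\Psi_{\boldsymbol c}\ge T_y(\xi')-H(\eta')$. Thus

$$K\,[T_y(\xi')-H(\eta')]\le H(\xi').\tag{11}$$

If $y\le\xi$, set

$$\Gamma:=T_y(\xi)-T_\rho(\xi)\ge0,\qquad\xi':=\xi,\qquad\eta':=\min\{\eta+2\Gamma/\sigma,\ \eta_0\}.$$

Condition (7) holds by (9), and $H(\eta')-H(\eta)\le\Gamma$ by (10). So the bracket in (11) is at least $N$, which gives $K\le K^\star$.

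If $y>\xi$, take $\xi':=y$ and $\eta':=\eta_0$. Then (11) gives

$$K\le\frac{H(y)}{H(y)-H(\eta_0)}\le\frac{H(\xi)}{H(\xi)-H(\eta_0)}\le K^\star.$$

The last step uses $H(\eta_0)-H(\eta)\le\sigma(\eta_0-\eta)=H(\xi)-T_\rho(\xi)$. Both cases contradict $K>K^\star$.

**Stage 3.** We show that hinge functions can be realized by actual sources.

**Lemma 6.** *Let $f_j(x)=\beta_j(x-\tau_j)_+$ for $j=1,\dots,L$, with $\beta_j>0$ and $\tau_j\in[0,1)$. For $\boldsymbol\omega\in\mathbb R_+^L$, put $f_{\boldsymbol\omega}:=\sum_j\omega_jf_j$. Suppose that $t,W>0$ satisfy the following:*

*(i) $\mathcal M(f_{\boldsymbol\omega})$ meets $[\rho,1)$ for some $\boldsymbol\omega$ with $\sum_j\omega_j\le t$;*

*(ii) $\mathcal M(f_{\boldsymbol\omega})\subset[0,\rho)$ whenever $\boldsymbol\omega$ has at most $m$ nonzero entries and $\sum_j\omega_j<W$.*

*Then, for every $K<W/t$, there is an instance with $L$ sources, one budget, and a law $\mu_\varepsilon$ in which a feasible design reaches $\rho$, but no design on $m$ sources reaches $\rho$ with $K$ times the budget. In particular, $K_m(\rho)\ge W/t$.*

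*Proof.* Take $\mu=\mu_\varepsilon$, and put $s_\varepsilon:=2\varepsilon\log(1/\varepsilon)$ and $J_\varepsilon(w):=2I(s_\varepsilon w)/s_\varepsilon$. We first verify the all-or-nothing limit (compare [6])

$$J_\varepsilon(w)\to\min\{w,1\}\quad\text{uniformly on }[0,\infty)\text{ as }\varepsilon\to0.\tag{12}$$

We have $J_\varepsilon(w)\le w$. Also $J_\varepsilon\le1+o(1)$, since $I$ is at most the entropy of $z$, which is $(1+o(1))\varepsilon\log(1/\varepsilon)$.

For fixed $w>1$, consider the event

$$|\sqrt{s_\varepsilon w}\,z+g|>\sqrt{2\log(1/\varepsilon)}.$$

Its probability is at most $2\varepsilon$ overall and $1-o(1)$ given either nonzero value of $z$. Data processing for relative entropy gives

$$I(s_\varepsilon w)\ge\varepsilon\Big[(1-o(1))\log\frac1{2\varepsilon}-\log2\Big].$$

So $J_\varepsilon(w)\to1$ for $w>1$. Concavity and $J_\varepsilon(0)=0$ give the limit for $w\le1$. Monotonicity and the uniform upper bound then give (12).

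Set $\theta_j:=s_\varepsilon/\tau_j$ if $\tau_j>0$, and $\theta_j:=1$ otherwise. Then, uniformly on $[0,1]$,

$$\psi(\theta_jx)/\theta_j\to(x-\tau_j)_+.$$

For $\tau_j>0$, the left side equals $x-\tau_jJ_\varepsilon(x/\tau_j)$, so (12) applies. For $\tau_j=0$, use the entropy bound.

Give source $j$ the per-sample cost $\theta_j/\beta_j$. Spending $\omega_j$ on it yields $c_j=\omega_j\beta_j/\theta_j$. Hence $\Psi_{\boldsymbol c}\to f_{\boldsymbol\omega}$ uniformly in $x$ and in bounded $\boldsymbol\omega$.

Choose a budget $t'>t$ with $Kt'<W$. Scale the vector in (i) by $t'/t$. By (F3), all its maximizers now exceed $\rho$, so by (F2) the corresponding design reaches $\rho$ for small $\varepsilon$. The vectors with at most $m$ nonzero entries and sum at most $Kt'$ form a compact set. By (ii) and (F2), none of the corresponding designs reaches $\rho$ for small $\varepsilon$.

Finally, under one budget, each extreme point uses at most one source. □

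**Stage 4.** We prove (b). Put

$$N(\xi):=T_\rho(\xi)-H(\eta(\xi)),\qquad G(\xi):=N(\xi)/H(\xi),$$

so that $1/K^\star=\max G$. The derivative $G'$ has the sign of $N'-Gh$, where

$$N'(\xi)=\sigma+h(\eta(\xi))\big(h(\xi)/\sigma-1\big).$$

We claim that the maximum is interior. At $\xi=\rho$, we have $N'-Gh=\sigma(1-G)>0$. At $\bar\xi$, we have $H(\bar\xi)=\sigma\bar\xi$, and so

$$N'-Gh=\sigma-\frac{\bar\xi-\eta_0}{1-\bar\xi}.$$

This is negative exactly when $\bar\xi>\xi_1:=\rho+(1-\rho)\eta_0$. By (6), $H(\xi_1)-T_\rho(\xi_1)=H(\eta_0)$. Therefore $\sigma\eta(\xi_1)=\sigma\eta_0-H(\eta_0)>0$, and indeed $\bar\xi>\xi_1$.

Let $\xi$ be the maximizer and $\eta:=\eta(\xi)$. The condition $G'(\xi)=0$ reads

$$\frac1{K^\star}=\omega_1+\omega_2,\qquad\omega_1:=\frac{h(\eta)}\sigma,\qquad\omega_2:=\frac{\sigma-h(\eta)}{h(\xi)}.$$

Both weights are positive. Take the hinges $f_1(x):=\sigma x$ and $f_2(x):=(T_\xi(x))_+$, and put $C:=\eta h(\eta)-H(\eta)$.

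The function $f_{\boldsymbol\omega}-C$ is the maximum of two lines. The first is $\omega_1f_1-C=T_\eta$. The second is $T_\eta+\omega_2T_\xi$, which has slope $\sigma$. Since $\sigma(\xi-\eta)=H(\xi)$, its value at $\xi$ is

$$H(\eta)+(\omega_1+\omega_2)H(\xi)=H(\eta)+N(\xi)=T_\rho(\xi).$$

So the second line is $T_\rho$. It follows that $f_{\boldsymbol\omega}-C\le H$, with equality at $\eta$ and $\rho$. Thus $\rho\in\mathcal M(f_{\boldsymbol\omega})$.

Now let $\omega<1$. The only maximizer for $\omega f_1$ is $h^{-1}(\omega\sigma)<\rho$. The only maximizer for $\omega f_2$ is zero, because $\omega f_2\le\omega H<H$ on $(0,1)$. Lemma 6 with $m=1$, $t=1/K^\star$, and $W=1$ proves (b).

**Stage 5.** We prove the limits in (c). For $\rho\to0$, write $\xi=\rho X$. On the domain of (4), $\xi^2/2\le H(\xi)\le\sigma\xi$, so $X$ is bounded. Taylor expansion shows that the domain of $X$ tends to $[1,2]$ and that, uniformly on it,

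$$G\to\frac{2X-1}{X^2}-\Big(1-\frac X2\Big)^2=S(2-S),\qquad S:=\frac1X+\frac X2.$$

Since $S\ge\sqrt2$, with equality at $X=\sqrt2$, the maximum tends to $2\sqrt2-2$. Its reciprocal is $(1+\sqrt2)/2$.

For $\rho\to1$, we use the elementary bounds

$$\log\frac{1-x}{1-y}-1\le H(y)-H(x)\le\log\frac{1-x}{1-y},\qquad0\le x\le y<1.\tag{13}$$

Since $(1-\eta_0)/(1-\rho)=\Lambda/\rho$, the choice $\xi=\rho$ gives $K^\star\le\Lambda/(\log\Lambda-1)$ for $\Lambda>e$.

For any allowed $\xi$, we have $\sigma(\xi-\rho)\le1$ and $1-\eta(\xi)\le(1-\rho)(1+H(\xi)/\rho)$. Hence

$$N(\xi)\le1+\log(1+H(\xi)/\rho).$$

The function $s\mapsto s/(1+\log(1+s/\rho))$ is increasing, and $H(\xi)\ge\Lambda-\rho$. Therefore

$$K^\star\ge\frac{\Lambda-\rho}{1+\log(\Lambda/\rho)}.$$

Both bounds are asymptotic to $Z$. □

## VII. Proof of Theorem 3

**Stage 1.** We prove the upper bound. Let $\boldsymbol c\in\mathcal P$ have $y:=r(\boldsymbol c)\ge\rho$. Put $R:=16Z^{1/m}$ and

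$$\Delta(x):=H(y)-H(x),\qquad\Delta_{\boldsymbol a}(x):=\Psi_{\boldsymbol a}(y)-\Psi_{\boldsymbol a}(x).$$

On $[0,y]$, each $\Delta_{\boldsymbol a}$ is nonnegative, nonincreasing, and concave, and $\Delta_{\boldsymbol c}\ge\Delta$. It suffices to find a convex combination $\boldsymbol c'$ of at most $m$ extreme points such that

$$R\Delta_{\boldsymbol c'}\ge\Delta\quad\text{on }[0,\rho].\tag{14}$$

Indeed, $\Psi_{R\boldsymbol c'}-H$ is then at least as large at $y$ as anywhere in $[0,\rho]$, so $r(R\boldsymbol c')\ge\rho$.

Let $D_1:=\max\{\log R,\Delta(\rho)\}$. For $j=1,\dots,m+1$, define $x_j\in[0,\rho]$ by

$$\Delta(x_j)=\min\{R^{j-1}D_1,\ H(y)\}.$$

Since $\log Z\ge\frac12\log\Lambda$,

$$(R^m-1)D_1\ge\frac{16^mZ}2\cdot\frac{\log Z}m\ge\Lambda.$$

Thus $R^mD_1\ge\Delta(\rho)+\Lambda\ge H(y)$, and $x_{m+1}=0$.

Consider the linear program with one nonnegative weight per extreme point:

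$$\text{minimize }\sum_{\boldsymbol e}\omega_{\boldsymbol e}\quad\text{subject to}\quad\sum_{\boldsymbol e}\omega_{\boldsymbol e}\Delta_{\boldsymbol e}(x_j)\ge\Delta(x_j),\quad j=1,\dots,m.$$

Writing $\boldsymbol c$ as a convex combination of extreme points shows that its value is at most one. An optimal basic solution has at most $m$ nonzero weights [14]. Scale them up to sum to one, and let $\boldsymbol c'$ be the resulting design. For $x\in[x_{j+1},x_j]$,

$$R\Delta_{\boldsymbol c'}(x)\ge R\Delta(x_j)\ge\Delta(x_{j+1})\ge\Delta(x).$$

This proves (14) on $[0,x_1]$.

If $x_1<\rho$, then $D_1=\log R$. Since $H(y)\ge\Lambda-1\ge1$, the number $D:=\Delta(x_1)$ lies in $[1,\log R]$. By (13),

$$h(y)(y-x_1)\le\frac{1-x_1}{1-y}\le e^{D+1}\le RD.$$

The last step holds because $e^{D+1}/D$ increases for $D\ge1$ and $\log R\ge\log16>e$. For $x\in[x_1,y]$, concavity of $\Delta_{\boldsymbol c'}$ now gives

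$$R\Delta_{\boldsymbol c'}(x)\ge RD\,\frac{y-x}{y-x_1}\ge h(y)(y-x)\ge\Delta(x).$$

This completes the proof of (14).

**Stage 2.** We prove the lower bound. Now put $R:=(Z/4)^{1/(L-1)}$. If $R<2$, the claimed bound is below one. It then follows from Lemma 6 applied to the single hinge $h(\rho)x$, with $t=W=1$.

Assume that $R\ge2$, and define

$$D_j:=4R^{j-1}\log\Lambda,\qquad w_1:=2,\qquad w_{j+1}:=e^{D_j},\qquad j=1,\dots,L.$$

Then $D_L=\Lambda$ and $D_1\ge4\max\{1,\log R\}$. Use the variable $w:=(1-x)/(1-\rho)$, which ranges over $[1,e^\Lambda]$ as $x$ ranges over $[0,\rho]$. The functions

$$f_j(x):=D_j(1-w/w_j)_+,\qquad j=1,\dots,L,$$

are hinges of the form required in Lemma 6.

First take $\omega_j=2$ for every $j$. For $x\le\rho$,

$$f_{\boldsymbol\omega}(\rho)-f_{\boldsymbol\omega}(x)=2\sum_jD_j\,\frac{\min\{w,w_j\}-1}{w_j}.$$

For $w\in[1,2]$, this is at least $D_1(w-1)\ge\log w$. For $w\in[w_j,w_{j+1}]$, it is at least $D_j\ge\log w$. By (13), it is therefore always at least $H(\rho)-H(x)$. So condition (i) of Lemma 6 holds with $t=2L$.

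Next suppose that $\boldsymbol\omega$ has at most $m$ nonzero entries and that $\mathcal M(f_{\boldsymbol\omega})$ contains some $y\ge\rho$. For $x\le\rho$,

$$\sum_j\omega_jD_j\min\{1,w/w_j\}=f_{\boldsymbol\omega}(1)-f_{\boldsymbol\omega}(x)\ge H(y)-H(x)\ge\log w-1.$$

Set $w=e^{D_i/2}$ and divide by $D_i$. The right side is then at least $1/4$. For $j\le i$, the coefficient of $\omega_j$ is at most $R^{j-i}$. For $j>i$, it is at most

$$R^{j-i}e^{-D_{j-1}/2}\le R^{-(j-i)},$$

because $D_{j-1}\ge R^{j-i-1}D_1\ge4(j-i)\log R$. Thus

$$\sum_j\omega_jR^{-|i-j|}\ge\frac14\qquad\text{for every }i.$$

Sum this over the indices $i$ with $\omega_i=0$, of which there are at least $L-m$. No term with $i=j$ contributes, so

$$\frac2{R-1}\sum_j\omega_j\ge\frac{L-m}4.$$

Hence condition (ii) holds with $W=(L-m)R/16$. Lemma 6 gives

$$K_m(\rho)\ge\frac{(L-m)R}{32L}\ge\frac{L-m}{128L}Z^{1/(L-1)}.\qquad\square$$

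## VIII. Proofs of the propositions

### A. Proof of Proposition 1

We use [3, Theorem 1], in the following form. Let $\boldsymbol x_0,\dots,\boldsymbol x_L$ be independent vectors of lengths $n_k$, with $n_k/d\to c_k>0$. Each has IID entries with second moment one and finite fourth moment. Let $\psi_k$ be the function $\psi$ for the law of those entries. For $B_{k\ell},s_k\ge0$, observe all the matrices $\sqrt{B_{k\ell}/d}\,\boldsymbol x_k\boldsymbol x_\ell^\top$ and vectors $\sqrt{s_k}\,\boldsymbol x_k$ in independent standard Gaussian noise. Let $F_d$ be $2/d$ times the relative entropy of the observations with respect to pure noise. Then

$$F_d\to F:=\max_{0\le q_k\le c_k}\ \inf_{\gamma_k\ge0}\Big\{\sum_kc_k\psi_k(s_k+\gamma_k)+\boldsymbol q^\top\boldsymbol B\boldsymbol q-\boldsymbol\gamma^\top\boldsymbol q\Big\}.\tag{15}$$

The rest is a perturbation argument of the usual kind [3], [5].

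The case $\boldsymbol c=\boldsymbol0$ is trivial. Otherwise, discard unused sources and rescale the noise to unit variance. Take

$$\boldsymbol x_0=\sqrt d\,\boldsymbol u,\qquad c_0=1,\qquad\boldsymbol x_\ell=\boldsymbol z_\ell,\qquad B_{0\ell}=\theta_\ell.$$

Add auxiliary observations with $s_0=s$, $B_{00}=\alpha$, and $B_{11}=\beta$, and set the other parameters to zero. Write $\langle\cdot\rangle$ for the posterior mean. The I-MMSE relation gives

$$\begin{aligned}\partial_sF_d&=\mathbb E\|\langle\boldsymbol u\rangle\|^2,&\partial_\alpha F_d&=\mathbb E\|\langle\boldsymbol u\boldsymbol u^\top\rangle\|_F^2,\\\partial_\beta F_d&=d^{-2}\mathbb E\|\langle\boldsymbol z_1\boldsymbol z_1^\top\rangle\|_F^2,&\partial_{\theta_1}F_d&=d^{-1}\mathbb E\|\langle\boldsymbol u\boldsymbol z_1^\top\rangle\|_F^2,\end{aligned}\tag{16}$$

and similarly for the other $\theta_\ell$. So $F_d$ is convex in each parameter, and Lipschitz uniformly in $d$.

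*The spherical prior.* Formula (15) applies to Gaussian $\boldsymbol x_0=\sqrt d\,\varrho\boldsymbol u$, where $d\varrho^2\sim\chi_d^2$ is independent of $\boldsymbol u$. Conditioning on $\varrho$ increases the expected relative entropy by the mutual information between $\varrho$ and the observations. By independence, that information is at most its value given $\boldsymbol u$ and all the $\boldsymbol z_\ell$. The latter is $O(\log d)$, since the signal then varies in an affine space of dimension at most two and has mean energy $O(d)$.

Given $\varrho$, the model is the spherical one with parameters multiplied by $1$, $\varrho^2$, or $\varrho^4$. These factors tend to one in $L^1$. By the Lipschitz property, (15) therefore also holds for spherical $\boldsymbol u$, with $\psi_0(\gamma)=\gamma-\log(1+\gamma)$.

*The limit.* Let $\psi^*(q):=\sup_{\gamma\ge0}\{\gamma q-\psi(\gamma)\}$. Evaluating the infimum in (15) gives

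$$F=\max_{\boldsymbol q}\Big\{sq_0+\alpha q_0^2+\beta q_1^2+q_0\sum_{\ell\ge1}\theta_\ell q_\ell-H(q_0)-\sum_{\ell\ge1}c_\ell\psi^*(q_\ell/c_\ell)\Big\}.\tag{17}$$

Here the infimum over $\gamma_0$ equals $sq_0-H(q_0)$ when $h(q_0)\ge s$. Smaller values of $q_0$ can be ignored in both formulas, since increasing them to $h^{-1}(s)$ does not decrease either objective.

At $s=\alpha=\beta=0$, the maximum over $q_\ell$ is attained only at $c_\ell\psi'(\theta_\ell q_0)$, and it leaves $\Psi_{\boldsymbol c}(q_0)-H(q_0)$. Suppose that this function has a unique maximizer $x$. Then (17) has a unique maximizer, with $q_0=x$ and $q_1=q:=c_1\psi'(\theta_1x)$.

The objective in (17) is upper semicontinuous on a compact box and affine in the parameters. So its maximizers converge to this point as $s,\alpha,\beta\to0$. By the envelope theorem, the one-sided derivatives of $F$ in $s,\alpha,\beta,\theta_1$ converge to $x,x^2,q^2,xq$, respectively. By convexity, limit points of the derivatives (16) are at most the right derivatives of $F$. At positive values of the parameter, they are also at least its left derivatives.

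*The recovery.* Set $\alpha=\beta=0$, and write $\boldsymbol M_s:=\langle\boldsymbol u\boldsymbol u^\top\rangle$ and $\boldsymbol m_s:=\langle\boldsymbol u\rangle$. The preceding paragraph gives

$$\limsup_d\mathbb E\|\boldsymbol M_s\|_F^2\le x^2+o_s(1),\qquad\liminf_d\mathbb E\|\boldsymbol m_s\|^2\ge x-o_s(1)\quad(s>0),\tag{18}$$

where $o_s(1)\to0$ as $s\to0$. It also gives $\limsup_d\mathbb E\|\boldsymbol M_0\|_F^2\le x^2$. Since $r_d=\mathbb E\|\boldsymbol M_0\|_{\rm op}$, we obtain $\limsup_dr_d\le x$.

For the converse, assume that $x>0$, so that $q>0$. At $s=0$, take two independent posterior draws, and let $U:=\boldsymbol u'^\top\boldsymbol u''$ and $V:=\boldsymbol z_1'^\top\boldsymbol z_1''/d$. By (16),

$$\mathbb E[UV]\to xq,\qquad\limsup_d\mathbb EV^2\le q^2.$$

Cauchy–Schwarz gives $\liminf_d\mathbb E\|\boldsymbol M_0\|_F^2=\liminf_d\mathbb EU^2\ge x^2$. Orthogonality of conditional expectations and (18) then give

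$$\limsup_d\mathbb E\|\boldsymbol M_s-\boldsymbol M_0\|_F^2=o_s(1).$$

Since $\boldsymbol M_s\succeq\boldsymbol m_s\boldsymbol m_s^\top$, we have $\|\boldsymbol M_s\|_{\rm op}\ge\|\boldsymbol m_s\|^2$. Letting $s\to0$ in (18) proves that $\liminf_dr_d\ge x$.

Finally, (F2) and (F3) show that $t\mapsto r(t\boldsymbol c)$ is nondecreasing and right-continuous, and that the maximizer is unique for all but countably many $t$. Since $r_d(t\boldsymbol c)$ is nondecreasing in $t$, the statement for general $\boldsymbol c$ follows. □

### B. Proof of Proposition 4

Put $\gamma:=\delta/(2M)$ and $S:=\varepsilon^{-1/8}$, and choose

$$\theta_1=2/\gamma,\qquad c_1=\gamma^2/2,\qquad\theta_2=S^2\varepsilon,\qquad c_2=1/\varepsilon.$$

Give source $\ell$ the cost $1/(2c_\ell)$, and let the budget be one. Then $(c_1,c_2)$ is the even split.

With $M$ times the budget on source 1, (F1) and $\psi'\le1$ give $r\le h(r)\le2Mc_1\theta_1=\delta$. This proves (b). For (c), note that $2Mc_2\theta_2^2=2M\sqrt\varepsilon<1$ for small $\varepsilon$.

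For (a), let $\hat{\boldsymbol u}_0$ be the PCA estimate from source 1. By [2], its squared inner product with $\boldsymbol u$ tends to

$$x_0:=\frac{c_1\theta_1^2-1}{c_1\theta_1^2+\theta_1}=\frac\gamma{2+2\gamma},$$

which does not depend on $\varepsilon$. Condition on $\boldsymbol u$ and $\hat{\boldsymbol u}_0$. Signs do not affect recovery, so we may assume that $\hat{\boldsymbol u}_0^\top\boldsymbol u\to\sqrt{x_0}$.

The normalized samples from source 2 are $\boldsymbol y_j=S\zeta_j\boldsymbol u+\boldsymbol g_j$, where $\zeta_j\in\{0,\pm1\}$ is nonzero with probability $\varepsilon$. Define

$$\phi_j:=\operatorname{sign}(\hat{\boldsymbol u}_0^\top\boldsymbol y_j)\,\mathbf 1\big\{|\hat{\boldsymbol u}_0^\top\boldsymbol y_j|>S\sqrt{x_0}/2\big\},\qquad\boldsymbol v:=\frac1{Sd}\sum_j\phi_j\boldsymbol y_j.$$

For small $\varepsilon$, and in the limit $d\to\infty$, the probability that $\phi_j\ne\zeta_j$ given $\zeta_j$ is at most $e^{-S^2x_0/8}\le\varepsilon^2$. There are $\lfloor d/\varepsilon\rfloor$ samples, so the law of large numbers gives three bounds.

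- The coefficient $d^{-1}\sum_j\phi_j\zeta_j$ of $\boldsymbol u$ tends to a number in $[1-2\varepsilon^2,1]$.
- Splitting according to whether $\zeta_j=0$ and using Cauchy–Schwarz gives $|\mathbb E[\phi_j\hat{\boldsymbol u}_0^\top\boldsymbol g_j]|\le2\varepsilon$. So the noise in $\boldsymbol v$ along $\hat{\boldsymbol u}_0$ has limiting size at most $2/S$.
- The parts of the $\boldsymbol g_j$ orthogonal to $\hat{\boldsymbol u}_0$ are independent of the $\phi_j$, and $\mathbb E\phi_j^2\le2\varepsilon$. So the remaining noise has limiting squared norm at most $2/S^2$.

Hence $\|\boldsymbol v-\boldsymbol u\|\le2\varepsilon^2+4/S+o_{\mathbb P}(1)$. For small enough $\varepsilon$, the estimator $\boldsymbol v/\|\boldsymbol v\|$ proves (a). □

## References

[1] D. Hong and L. Balzano, "Optimal sample acquisition for optimally weighted PCA from heterogeneous quality sources," *IEEE Signal Processing Letters*, 2025, doi:10.1109/LSP.2025.3550280.

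[2] D. Hong, F. Yang, J. A. Fessler, and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," *SIAM Journal on Mathematics of Data Science*, vol. 5, no. 1, pp. 222–250, 2023.

[3] J. K. Behne and G. Reeves, "Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity," in *AISTATS*, 2022, arXiv:2106.11950.

[4] T. Lesieur, F. Krzakala, and L. Zdeborová, "Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications," *Journal of Statistical Mechanics*, 2017.

[5] L. Miolane, "Fundamental limits of low-rank matrix estimation: The non-symmetric case," 2017, arXiv:1702.00473.

[6] J. Barbier, N. Macris, and C. Rush, "All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation," in *NeurIPS*, 2020, arXiv:2006.07971.

[7] M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Transactions on Information Theory*, vol. 47, no. 2, 2001.

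[8] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Physical Review X*, vol. 2, 2012.

[9] C. Keup and L. Zdeborová, "Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions," *Journal of Statistical Mechanics*, 2025, arXiv:2407.03522.

[10] Y. Chaabouni and D. Gamarnik, "Price of quality: Sufficient conditions for sparse recovery using mixed-quality data," 2026, arXiv:2605.10713.

[11] M. O. Harding, V. Singh, and K. Kandasamy, "Learning from biased and costly data sources: Minimax-optimal data collection under a budget," 2026, arXiv:2602.17894.

[12] D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli, "When do data mixtures improve scaling laws? Insights from high-dimensional regression," 2026, arXiv:2609.38011.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Transactions on Information Theory*, vol. 51, no. 4, 2005.

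[14] D. Bertsimas and J. Tsitsiklis, *Introduction to Linear Optimization*. Athena Scientific, 1997.
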